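\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\begin{frontmatter}

\title{Tight Deterministic Bounds for Constrained Distributed Facility Location on the Line with Max-Variant Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the placement of $q$ heterogeneous facilities at distinct candidate locations on the real line, where each agent pays her distance to the farthest facility. The agents form $k$ groups. Every group nominates $q$ candidates by a common local rule, and the facilities must be opened at nominated candidates. For $q=2$, Xu, Liu, Fang and Voudouris bounded the distortion of deterministic strategyproof mechanisms under four objectives, leaving gaps for three of them. We close all three gaps. For every $q\ge1$ and an unrestricted number of groups, the optimal distortion of such mechanisms is $7$ for the Average-of-Average cost, $3$ for the Max-of-Max cost, and $2+\sqrt5$ for the Max-of-Average and Average-of-Max costs. We also determine the exact optimum under each objective for every fixed number $k\ge2$ of groups, when $k$ is known to the mechanism. The lower bounds remain valid even if the final choice among the nominated candidates is made with access to all the reports.
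\end{abstract}

\begin{keyword}
Facility location \sep Strategyproofness \sep Distributed mechanisms \sep Candidate locations \sep Distortion
\end{keyword}

\end{frontmatter}

\section{Introduction}

A planner who wants to build facilities close to their users has to ask the users where they are, and they may lie when it helps them. A mechanism is strategyproof if lying never helps. Since the work of Procaccia and Tennenholtz~\cite{PT}, a central question has been how closely such mechanisms can approximate a social objective without payments; see the survey~\cite{survey}.

Two further restrictions are common. The decision may be \emph{distributed}: the agents belong to groups, each group makes a proposal on its own, and the outcome is assembled from the proposals~\cite{FMV,FV,FKVZ}. The decision may also be \emph{constrained}: only certain sites are available, and each has room for one facility. The worst-case ratio between the objective value of a mechanism and the optimum is called its \emph{distortion}.

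Xu, Liu, Fang and Voudouris~\cite{XLFV} combined the two restrictions for two heterogeneous facilities on the line. They used the \emph{max-variant cost}, under which an agent needs all the facilities and pays her distance to the farthest one. They analyzed a family of quantile mechanisms under four objectives and showed that it is optimal for one of them. They asked for tight bounds for the other three, and for an extension to more than two facilities. This paper answers both questions.

\subsection{Our Results}

Let $q$ be the number of facilities and $k$ the number of groups. As in~\cite{XLFV}, mechanisms are deterministic and all groups choose their representatives by the same local rule. Each group has $q$ representatives. An objective takes the average or the maximum of the costs inside each group, and then the average or the maximum over the groups. Define
\[
\Psi_k=7-\frac{4}{\lfloor k/2\rfloor+1},
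\qquad
\Phi_k=\min_{j\in\{1,\dots,k\}}\ \max\left\{\frac{2k}{j}-1,\ 1+\frac{2k}{k+1-j}\right\}.
\]

\begin{theorem}\label{thm:main}
Let $q\ge1$. Consider deterministic strategyproof distributed mechanisms for $q$ facilities on the line with max-variant cost, with the worst case taken over all candidate sets and all group sizes.
\begin{enumerate}
\item[(i)] If the number $k\ge2$ of groups is fixed and known to the mechanism, the optimal distortion is $\Psi_k$ for Average-of-Average, $3$ for Max-of-Max, $2+\sqrt5$ for Max-of-Average, and $\Phi_k$ for Average-of-Max.
\item[(ii)] If the worst case is also taken over $k$, the optimal distortions are $7$, $3$, $2+\sqrt5$ and $2+\sqrt5$, respectively, whether or not the local rule may depend on $k$.
\end{enumerate}
The lower bounds hold even if the final choice among the representatives may depend on all the reports.
\end{theorem}

Table~\ref{tab:results} compares these values with the earlier bounds. In particular, no deterministic strategyproof distributed mechanism improves on any of the four upper bounds of~\cite{XLFV}.

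\begin{table}[ht]\centering\small
\caption{Optimal distortion of deterministic strategyproof distributed mechanisms. The entries in the third and fourth columns are tight for every $q\ge1$.}\label{tab:results}
\begin{tabular}{|l|c|c|c|c|}
\hline
Social objective & \cite{XLFV}, $q=2$ & All $k$ & Fixed $k\ge2$ & Theorems\\
\hline
Average-of-Average & $[3,7]$ & $7$ & $\Psi_k$ & \ref{thm:AoAlow}, \ref{thm:AoAup}\\
Max-of-Max & $3$ & $3$ & $3$ & \ref{thm:MoMlow}, \ref{thm:MoMup}\\
Max-of-Average & $[\frac{3+\sqrt{17}}{2},2+\sqrt5]$ & $2+\sqrt5$ & $2+\sqrt5$ & \ref{thm:MoAlow}, \ref{thm:MoAup}\\
Average-of-Max & $[3,2+\sqrt5]$ & $2+\sqrt5$ & $\Phi_k$ & \ref{thm:AoMlow}, \ref{thm:AoMup}\\
\hline
\end{tabular}
\end{table}

The lower bounds are the main contribution. The constants $7$ and $2+\sqrt5$ are familiar from single-facility problems, so it is tempting to take a single-facility construction on two candidates and duplicate each candidate. This fails, because a divided group can reveal that it is divided by nominating one candidate from each side. Indeed, on the candidate set $\{0,0,1,1\}$ one can achieve distortion $5$ for Average-of-Average and $3$ for Average-of-Max, for every $k$ (Proposition~\ref{prop:two}).

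Our proof therefore places no limit on what the second step knows. It uses only the limit on what that step may choose. We arrange the candidates in a row of tight clusters of size $q$, so that a group can nominate at most one whole cluster. A cluster that is nominated only in part cannot receive all the facilities, and strategyproofness carries this obstruction from one instance to another. A pigeonhole argument along the row then gives a single statement (Theorem~\ref{thm:key}) from which all the lower bounds follow.

\subsection{Related work}

Feldman, Fiat and Golomb~\cite{FFG} and Tang et al.~\cite{TWZZ} studied strategyproof facility location with candidate locations in the centralized setting. For one facility on the line, the optimal deterministic ratio is $3$ for both the total and the maximum cost. Two later lines of work are closest to ours.

\paragraph{Heterogeneous facility location}
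Zhao et al.~\cite{ZLNF} considered two facilities with candidate locations, approval preferences and max-variant cost, and Lotfi and Voudouris~\cite{LV} improved their guarantees. Kanellopoulos, Voudouris and Zhang~\cite{KVZ} treated the version in which distances are added. Recent work covers two facilities in general metric spaces~\cite{KV} and populations that mix the two kinds of cost~\cite{GA}. All of these mechanisms are centralized.

\paragraph{Distributed facility location}
Distributed distortion was introduced by Filos-Ratsikas, Micha and Voudouris~\cite{FMV}. For one facility with candidate locations and the total cost, Filos-Ratsikas and Voudouris~\cite{FV} proved a tight bound of $7$ for strategyproof mechanisms. Anshelevich, Filos-Ratsikas and Voudouris~\cite{AFV} introduced the two mixed objectives and proved lower bounds of $2+\sqrt5$ for \emph{ordinal} single-winner mechanisms on the line. Voudouris~\cite{V} matched them. Sun~\cite{Sun} gave non-matching bounds for strategyproof single-facility mechanisms under the Sum-of-Max and Max-of-Sum costs. The case in which a single facility may be placed anywhere on the line is settled in~\cite{FKVZ}.

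The model studied here is due to Xu, Liu and Fang~\cite{XLF}, and the best previous bounds are those of~\cite{XLFV}. Deligkas, Kanellopoulos and Voudouris~\cite{DKV} consider a different multi-facility model, in which each group nominates the position of one of its members. Our mechanisms are the quantile mechanisms of~\cite{V,XLFV} applied to blocks of $q$ consecutive candidates, and their analysis follows the charging arguments of those papers. Tuning the quantiles to the number of groups also appears in~\cite{DKV}.

\section{Preliminaries}\label{sec:prelim}

A finite set $N$ of agents is divided into nonempty groups $N_d$, for $d\in D=\{1,\dots,k\}$, with $n_d=|N_d|$. Agent $i$ has a private location $x_i\in\mathbb R$. The candidates form a multiset $A=\{a_1\le\dots\le a_m\}$ of real numbers, with $m\ge q$. An instance is a tuple $I=(N,\mathbf x,D,A)$.

A \emph{solution} $\mathbf w$ consists of $q$ members of $A$ with distinct indices. The cost of an agent at $x$ is
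\[
c(x,\mathbf w)=\max_{a\in\mathbf w}|x-a|.
\]
This cost is $1$-Lipschitz in $x$. It does not depend on which facility occupies which member of $\mathbf w$, so we ignore that assignment.

\paragraph{Distributed Mechanism}
A distributed mechanism $M$ is a deterministic procedure with two steps.
\begin{itemize}
\item Step 1. Each group $d$ is assigned a solution $Y_d$, whose $q$ members are its \emph{representatives}.
\item Step 2. The mechanism outputs a solution $M(I)\subseteq Y_1\cup\dots\cup Y_k$.
\end{itemize}
Both steps may depend on $A$, $q$ and $k$. As in~\cite{FV,XLFV}, they obey two conditions.
\begin{itemize}
\item (P1) The representatives of a group are a function of the list of locations reported in that group. This function is the same for all groups.
\item (P2) The output is a function of the representatives of the groups.
\end{itemize}

\begin{remark}
Our lower bounds use (P1) but not (P2). They therefore cover mechanisms that pass extra information to Step 2, for example through the order of the representatives. They use candidates at pairwise distinct points, so conventions about copies of a location play no role. Our mechanisms satisfy both conditions and always output the representatives of a single group.
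\end{remark}

\paragraph{Social Objectives}
Let $\avg_d(\mathbf w)=\frac1{n_d}\sum_{i\in N_d}c(x_i,\mathbf w)$ and $\mu_d(\mathbf w)=\max_{i\in N_d}c(x_i,\mathbf w)$. The four objectives are
\begin{align*}
AoA(\mathbf w)&=\frac1k\sum_{d\in D}\avg_d(\mathbf w), &
MoM(\mathbf w)&=\max_{d\in D}\mu_d(\mathbf w),\\
MoA(\mathbf w)&=\max_{d\in D}\avg_d(\mathbf w), &
AoM(\mathbf w)&=\frac1k\sum_{d\in D}\mu_d(\mathbf w).
\end{align*}
We write $\cost(\mathbf w|I)$ for the value in instance $I$ of the objective under discussion.

\paragraph{Strategyproofness}
A mechanism $M$ is \emph{strategyproof} if $c(x_i,M(I))\le c(x_i,M(I'))$ whenever agent $i$ is at $x_i$ in $I$ and $I'$ differs from $I$ only in her location.

\paragraph{Distortion}
The \emph{distortion} of $M$ is the least $\gamma\in[1,\infty]$ such that $\cost(M(I)|I)\le\gamma\cdot\cost(\mathbf w|I)$ for all instances $I$ and all solutions $\mathbf w$. Unless stated otherwise, $q\ge1$ and $k\ge1$ are arbitrary but fixed, while the candidates and the group sizes vary.

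\paragraph{Windows}
For $1\le h\le m-q+1$, the \emph{window} $W_h$ is the solution $\{a_h,\dots,a_{h+q-1}\}$. Its endpoints $L_h=a_h$ and $R_h=a_{h+q-1}$ are nondecreasing in $h$, and
\[
c(x,W_h)=\max\{x-L_h,\ R_h-x\}.
\]
If $h$ is the smallest index used by a solution $\mathbf w$, then $W_h$ lies between the extreme points of $\mathbf w$, so no agent pays more under $W_h$. Hence every objective has an optimal solution that is a window.

For $1\le h\le m-q$ let $b_h=(L_h+R_{h+1})/2$, and put $\varphi(x)=1+|\{h:b_h<x\}|$. The function $\varphi$ is nondecreasing. Since the $b_h$ are nondecreasing, $\varphi(x)\le h$ holds exactly when $x\le b_h$. We say that an agent at $x$ \emph{supports $g$ against $h$} if $\varphi(x)\le g<h$ or $h<g\le\varphi(x)$.

\begin{lemma}\label{lem:window}
Let $g\ne h$ be window indices and let $\Delta=R_{\max\{g,h\}}-L_{\min\{g,h\}}$. Then $c(x,W_g)\le c(x,W_h)+\Delta$ for every $x$. If an agent at $x$ supports $g$ against $h$, then $c(x,W_g)\le c(x,W_h)$ and $c(x,W_h)\ge\Delta/2$.
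\end{lemma}

\begin{proof}
Both windows lie in an interval of length $\Delta$, which gives the first claim.

If $\varphi(x)\le g<h$, then $x\le b_g\le(L_g+R_h)/2$. Thus $R_h-x$ is at least each of $\Delta/2$, $x-L_g$ and $R_g-x$, and $c(x,W_h)\ge R_h-x$.

If $h<g\le\varphi(x)$, then $x>b_{g-1}\ge(L_h+R_g)/2$. Thus $x-L_h$ is at least each of $\Delta/2$, $R_g-x$ and $x-L_g$, and $c(x,W_h)\ge x-L_h$.
\end{proof}

All our upper bounds use the following family, with $\alpha\in(0,1]$ and $j\in\{1,\dots,k\}$.

\medskip
\noindent\textbf{$(\alpha,j)$-Window Mechanism}
\begin{itemize}
\item Step 1. For each group $d$, let $g_d$ be the value of $\varphi$ at its $\lceil\alpha n_d\rceil$-th smallest report, and set $Y_d=W_{g_d}$.
\item Step 2. Output $W_g$, where $g$ is the $j$-th smallest of $g_1,\dots,g_k$. That is, output the $j$-th nominated window from the left.
\end{itemize}

\begin{theorem}\label{thm:sp}
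Every $(\alpha,j)$-Window Mechanism is strategyproof.
\end{theorem}

\begin{proof}
The output index is at most $h$ if and only if at least $j$ groups $d$ each contain at least $\lceil\alpha n_d\rceil$ reports with $\varphi\le h$. Let $g$ be the output index when agent $i$ is truthful, and $g'$ the index after she deviates.

If $\varphi(x_i)<g$, the condition fails for $h=g-1$ although $i$ is counted. It still fails after the deviation, so $g'\ge g$. If $\varphi(x_i)>g$, the condition holds for $h=g$ although $i$ is not counted, so $g'\le g$. In these two cases, and trivially when $\varphi(x_i)=g$, either $g'=g$ or $i$ supports $g$ against $g'$. By Lemma~\ref{lem:window} she does not gain.
\end{proof}

\paragraph{Notation}
In the upper bound proofs, $\mathbf w=W_g$ is the output and $\mathbf o=W_h$ is an optimal window. We may assume $g\ne h$. Let $\Delta$ be as in Lemma~\ref{lem:window}, and let $\sigma_d$ be the fraction of group $d$ that supports $g$ against $h$. Lemma~\ref{lem:window} gives
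\begin{equation}\label{eq:avg}
\avg_d(\mathbf w)\le\avg_d(\mathbf o)+(1-\sigma_d)\Delta,
\qquad
\avg_d(\mathbf o)\ge\sigma_d\Delta/2 .
\end{equation}

\begin{lemma}\label{lem:support}
For the $(\alpha,j)$-Window Mechanism, if $g<h$ then at least $j$ groups have $\sigma_d\ge\alpha$. If $h<g$ then at least $k+1-j$ groups have $\sigma_d>1-\alpha$.
\end{lemma}

\begin{proof}
At least $j$ groups have $g_d\le g$, and each of them contains at least $\lceil\alpha n_d\rceil$ agents with $\varphi\le g$. At least $k+1-j$ groups have $g_d\ge g$, and each of them contains at least $n_d-\lceil\alpha n_d\rceil+1>(1-\alpha)n_d$ agents with $\varphi\ge g$.
\end{proof}

\section{A common lower bound}\label{sec:key}

In this section we prove the statement behind all four lower bounds. We first explain why a new construction is needed. The lower bounds of~\cite{XLFV} for $AoA$ and $AoM$ use the candidate set $\{0,0,1,1\}$, and this set cannot yield $7$ or $2+\sqrt5$.

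\begin{proposition}\label{prop:two}
Let $q=2$. On instances with $A=\{0,0,1,1\}$ and any number of groups, there is a strategyproof distributed mechanism with distortion at most $5$ for $AoA$, and one with distortion at most $3$ for $AoM$.
\end{proposition}

\begin{proof}
Call an agent \emph{left} if her location is at most $1/2$, and \emph{right} otherwise. Fix $\tau\in(1/2,1]$. A group nominates $(0,0)$ if at least a $\tau$ fraction of it is left, $(1,1)$ if at least a $\tau$ fraction is right, and $(0,1)$ otherwise. Let $k_0$ and $k_1$ count the groups of the first two kinds. The output is $(1,1)$ if $k_1>k_0$, it is $(0,1)$ if $k_0=k_1=0$, and it is $(0,0)$ otherwise.

A left agent weakly prefers $(0,0)$ and is indifferent between the other two solutions. Her lies can only lower $k_0$ or raise $k_1$, which never turns another output into $(0,0)$. Likewise, a right agent cannot turn another output into $(1,1)$. So the mechanism is strategyproof.

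One of $(0,0)$ and $(1,1)$ is optimal. Suppose that $(1,1)$ is optimal and is not the output, so $k_1\le k_0$. (In the other case $k_0\le k_1$, and the argument is symmetric.) A left agent pays at least $1/2$ in the optimum, and no more under the output than in the optimum. A right agent pays at most $1$ more under the output.

For $\tau=2/3$, the average over the groups of the fraction of left agents is at least $\frac1k\left(\frac23k_0+\frac13(k-k_0-k_1)\right)\ge\frac13$. The ratio for $AoA$ is therefore at most $1+\frac{2/3}{1/6}=5$. For $\tau=1$, exactly $k-k_1$ groups contain a left agent and $k-k_0\le k-k_1$ groups contain a right agent. The ratio for $AoM$ is therefore at most $3$.
\end{proof}

For $\ell\in\{1,\dots,k\}$ and $y\in(0,1]$, define $\rho(\ell,y)$ according to the objective:
\begin{align*}
AoA&:\ \rho(\ell,y)=\frac{2k}{\ell y}-1, &
MoM&:\ \rho(\ell,y)=\begin{cases}3,&y<1,\\ 1,&y=1,\end{cases}\\[4pt]
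MoA&:\ \rho(\ell,y)=\begin{cases}2/y+1,&\ell<k,\\ 2/y-1,&\ell=k,\end{cases} &
AoM&:\ \rho(\ell,y)=\begin{cases}2k/\ell+1,&y<1,\\ 2k/\ell-1,&y=1.\end{cases}
\end{align*}
For every objective set $\rho(0,y)=\infty$. Informally, $\rho(\ell,y)$ is a ratio that a mechanism risks by rejecting a solution that is the favorite of everyone except a $y$ fraction of each of $\ell$ groups.

\begin{theorem}\label{thm:key}
Fix one of the four objectives. Let $M$ be a strategyproof distributed mechanism, not necessarily satisfying (P2), with finite distortion $\gamma$. For every integer $n\ge1$ there are $j\in\{1,\dots,k\}$ and $y,z\in\{\frac1n,\frac2n,\dots,1\}$ such that
\[
y+z=1+\frac1n,\qquad \rho(j,y)\le\gamma,\qquad \rho(k+1-j,z)\le\gamma .
\]
\end{theorem}

We prove the theorem through three lemmas. For the rest of this section, fix $M$, $\gamma$ and $n$, and let every group have $n$ agents. Let $\theta\in(0,1/4)$ be a small number, to be chosen in Lemma~\ref{lem:force}. For $s=1,\dots,n+2$, let the \emph{cluster} $C_s$ consist of $q$ distinct points of the open interval $(s-\theta,s+\theta)$. The candidate set is $A=C_1\cup\dots\cup C_{n+2}$. Define
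\[
Z_s=\left[s-\tfrac12+\theta,\ s+\tfrac12-\theta\right],\qquad
u_s=s+\tfrac12-\theta,\qquad v_s=s+\tfrac12+\theta .
\]
Thus $u_s\in Z_s$ and $v_s\in Z_{s+1}$. Every solution $\mathbf w\ne C_s$ contains a point of another cluster, so
\begin{equation}\label{eq:cell}
c(x,C_s)<\tfrac12<c(x,\mathbf w)\qquad\text{for all }x\in Z_s\text{ and all }\mathbf w\ne C_s .
\end{equation}

Part (a) of the first lemma is the standard property of partial group strategyproofness; see Lu et al.~\cite{LSWZ}.

\begin{lemma}\label{lem:move}
Let $I'$ be obtained from $I$ by moving some agents.
\begin{enumerate}
\item[(a)] If all the moved agents are at the same point $x$ in $I$, then $c(x,M(I))\le c(x,M(I'))$.
\item[(b)] If $M(I)=C_s$ and all the moved agents are in $Z_s$ in $I'$, then $M(I')=C_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Move the agents one at a time. In (a), each move is a possible misreport of an agent at $x$, so it does not lower the cost at $x$. In (b), suppose the output is $C_s$ before a move. After the move, the agent can restore $C_s$ by reporting her old location. By \eqref{eq:cell} and strategyproofness, the output is still $C_s$.
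\end{proof}

Let $0\le\ell\le k$ and $y\in\{\frac1n,\dots,1\}$. An instance has \emph{type $(s,\ell,y)$} if there is a point $e\in\{s-\frac12-\theta,\ s+\frac12+\theta\}$ such that $\ell$ groups each have exactly $yn$ agents at $e$, and all the other agents of the instance lie in $Z_s$. We call the agents at $e$ \emph{outsiders} and the others \emph{insiders}. The next proof uses midpoint configurations of the kind found in~\cite{FFG,FV,AFV}.

\begin{lemma}\label{lem:force}
If $\theta$ is small enough in terms of $k$, $n$ and $\gamma$, then $M(I)=C_s$ for every instance $I$ of type $(s,\ell,y)$ with $\rho(\ell,y)>\gamma$.
\end{lemma}

\begin{proof}
Suppose $M(I)\ne C_s$. We take $e=s+\frac12+\theta$; the other case is the mirror image. Let $J$ be any instance obtained from $I$ by moving insiders within $Z_s$, and let $\mathbf w=M(J)$. By Lemma~\ref{lem:move}(b), applied from $J$ to $I$, we have $\mathbf w\ne C_s$. So $\mathbf w$ contains a point $a$ with $a>s+1-\theta$ or $a<s-1+\theta$.

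An agent at $s$ pays at least $1-\theta$ under $\mathbf w$ and at most $\theta$ under $C_s$. An outsider pays at least $\frac12-2\theta$ under $\mathbf w$ and at most $\frac12+2\theta$ under $C_s$. In each case below we choose $J$, and numbers $P>0$ and $Q\ge0$ with $P/Q=\rho(\ell,y)$, such that
\begin{equation}\label{eq:PQ}
\cost(\mathbf w|J)\ge P-2\theta,\qquad \cost(C_s|J)\le Q+2\theta .
\end{equation}

\medskip\noindent
\textbf{Case 1}: $\ell=0$. Put all agents at $s$, and take $P=1$ and $Q=0$. In the remaining cases $\ell\ge1$.

\medskip\noindent
\textbf{Case 2}: the objective is $AoA$, or it is $MoA$ with $\ell=k$, or it is $AoM$ with $y=1$. Put all insiders at $s$. In each of these situations the objective equals the average cost of all the agents. The fraction of outsiders is $f=\ell y/k$, so we take $P=1-f/2$ and $Q=f/2$.

\medskip\noindent
\textbf{Case 3}: the objective is $MoA$ and $\ell<k$. Choose a group without outsiders and put all its agents at $s-y(\frac12-\theta)\in Z_s$. Put all other insiders at $s$. Under $C_s$, every group has average cost at most $y/2+2\theta$. If $a>s+1-\theta$, the chosen group has average cost at least $1+y/2-2\theta$ under $\mathbf w$. If $a<s-1+\theta$, a group with outsiders has average cost at least $(1-y)(1-\theta)+\frac32y\ge1+y/2-\theta$. Take $P=1+y/2$ and $Q=y/2$.

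\medskip\noindent
\textbf{Case 4}: the objective is $AoM$ or $MoM$, and $y<1$. Each of the $\ell$ groups with outsiders also has insiders; put these at $s-\frac12+\theta$. Put the other groups at $s$. Each of the $\ell$ groups has maximum cost at most $\frac12+2\theta$ under $C_s$. Under $\mathbf w$ its maximum cost is at least $\frac32-2\theta$, on whichever side $a$ lies. For $AoM$ take $P=1+\frac{\ell}{2k}$ and $Q=\frac{\ell}{2k}$. For $MoM$ take $P=\frac32$ and $Q=\frac12$.

\medskip
The only case left is $MoM$ with $\ell\ge1$ and $y=1$. It does not arise, since then $\rho(\ell,y)=1\le\gamma$.

In every case $P>\gamma Q$. There are finitely many pairs $(\ell,y)$, and $P$ and $Q$ depend on neither $s$ nor $\theta$. So one sufficiently small $\theta$ gives $P-2\theta>\gamma(Q+2\theta)$ for all pairs with $\rho(\ell,y)>\gamma$. Then \eqref{eq:PQ} contradicts the definition of $\gamma$.
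\end{proof}

Fix such a $\theta$. We identify a group with its list of locations, and use the following notation.
\begin{itemize}
\item $B(x)$ is the group with all $n$ agents at $x$.
\item $G(s,r)$, for $1\le s\le n+1$ and $0\le r\le n$, is the group whose first $n-r$ agents are at $u_s$ and whose last $r$ agents are at $v_s$.
\item $\langle G,H\rangle_\ell$ is the instance whose first $\ell$ groups are copies of $G$ and whose last $k-\ell$ groups are copies of $H$.
\end{itemize}
By (P1), a group $G$ has the same set $Y(G)$ of representatives wherever it occurs. If all $k$ groups are copies of $G$, only $q$ candidates are nominated, so the output is $Y(G)$. (This way of reading off representatives is also used in~\cite{DKV}.) Lemma~\ref{lem:force} with $\ell=0$ now shows that
\begin{equation}\label{eq:unan}
Y(G)=C_s\qquad\text{whenever all agents of $G$ lie in }Z_s .
\end{equation}

The next lemma is the main step. It links the decision between $C_s$ and $C_{s+1}$ to a decision farther along the line.

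\begin{lemma}\label{lem:transfer}
Let $1\le s<t\le n+1$. Let $G=G(s,r)$ and $H=G(t,r')$ satisfy $Y(G)=C_s$ and $Y(H)\ne C_t$. For every $\ell\in\{0,\dots,k\}$,
\[
M\big(\langle G,B(s+1)\rangle_\ell\big)=C_{s+1}
\quad\Longrightarrow\quad
M\big(\langle B(t),H\rangle_\ell\big)\ne C_t .
\]
\end{lemma}

\begin{proof}
For $\ell=k$ the premise is false, because the output is $Y(G)=C_s$. For $\ell=0$ the conclusion is true, because the output is $Y(H)$. So let $0<\ell<k$, let $I_0=\langle G,B(s+1)\rangle_\ell$, and assume $M(I_0)=C_{s+1}$.

\medskip\noindent
\textbf{(Instance $I_1$)} Let $I_1=\langle G,B(t)\rangle_\ell$. By \eqref{eq:unan}, the nominated candidates are $C_s\cup C_t$. Moving the agents at $t$ to $s+1$ gives $I_0$, so Lemma~\ref{lem:move}(a) yields
\[
c(t,M(I_1))\le c(t,C_{s+1})<t-s-1+\theta<t-s-\theta .
\]
Every point of $C_s$ is at distance more than $t-s-\theta$ from $t$. Hence $M(I_1)=C_t$.

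\medskip\noindent
\textbf{(Instance $I_2$)} Let $I_2=\langle G,B(u_t)\rangle_\ell$. Since $u_t\in Z_t$, Lemma~\ref{lem:move}(b) gives $M(I_2)=C_t$.

\medskip\noindent
\textbf{(Instance $I_3$)} Let $I_3=\langle G,H\rangle_\ell$. Moving the agents at $v_t$ to $u_t$ gives $I_2$, so Lemma~\ref{lem:move}(a) yields
\[
c(v_t,M(I_3))\le c(v_t,C_t)<\tfrac12+2\theta<1 .
\]
Candidates outside $C_t\cup C_{t+1}$ are at distance more than $\frac32-2\theta>1$ from $v_t$. Hence $M(I_3)\subseteq C_t\cup C_{t+1}$.

The nominated candidates in $I_3$ are $C_s\cup Y(H)$. The set $Y(H)$ has $q$ elements and differs from $C_t$, so some point of $C_t$ is not nominated. Thus $M(I_3)$ contains a point of $C_{t+1}$, and
\[
c(u_s,M(I_3))>t+1-\theta-u_s .
\]

\medskip\noindent
\textbf{(Instance $I_4$)} Obtain $I_4$ from $I_3$ by moving all agents at $u_s$ to $t$. By Lemma~\ref{lem:move}(a), $c(u_s,M(I_4))>t+1-\theta-u_s$. Since the cost is $1$-Lipschitz and $v_s=u_s+2\theta$, we get
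\[
c(v_s,M(I_4))>t+1-\theta-v_s .
\]

\medskip\noindent
\textbf{(Instance $I_5$)} Obtain $I_5$ from $I_4$ by moving all agents at $v_s$, if there are any, to $t$. Then $I_5=\langle B(t),H\rangle_\ell$. By Lemma~\ref{lem:move}(a) and $v_s<t$,
\[
c(v_s,M(I_5))>t+1-\theta-v_s>t+\theta-v_s>c(v_s,C_t).
\]
Therefore $M(I_5)\ne C_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Let $s\in\{1,\dots,n+1\}$. By \eqref{eq:unan}, $Y(G(s,0))=C_s$ and $Y(G(s,n))=C_{s+1}$. So there is an $r_s\in\{0,\dots,n-1\}$ with
\[
Y(G(s,r_s))=C_s\qquad\text{and}\qquad Y(G(s,r_s+1))\ne C_s .
\]
There are $n+1$ indices $s$ and $n$ possible values, so $r_s=r_t=r$ for some $s<t$. Put
\[
G=G(s,r),\qquad H=G(t,r+1),\qquad y=\frac{n-r}{n},\qquad z=\frac{r+1}{n}.
\]
Then $y,z\in\{\frac1n,\dots,1\}$ and $y+z=1+\frac1n$.

The instance $\langle G,B(s+1)\rangle_\ell$ has type $(s+1,\ell,y)$, with outsiders at $u_s$. The instance $\langle B(t),H\rangle_\ell$ has type $(t,k-\ell,z)$, with outsiders at $v_t$. By Lemma~\ref{lem:transfer}, their outputs cannot be $C_{s+1}$ and $C_t$ at the same time. Lemma~\ref{lem:force} therefore implies that, for every $\ell\in\{0,\dots,k\}$,
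\begin{equation}\label{eq:alt}
\rho(\ell,y)\le\gamma\qquad\text{or}\qquad\rho(k-\ell,z)\le\gamma .
\end{equation}
Since $\rho(0,\cdot)=\infty$, the first inequality fails for $\ell=0$ and holds for $\ell=k$. Let $j\ge1$ be the least $\ell$ for which it holds. Then \eqref{eq:alt} with $\ell=j-1$ gives $\rho(k+1-j,z)\le\gamma$.
\end{proof}

In the lower bound proofs below, $\gamma$ is the distortion of the given mechanism, which we may assume to be finite. None of these proofs requires (P2).

\section{Average-of-Average cost}

We show that the optimal distortion for $k$ groups is $\Psi_k$. This equals $5$ for two or three groups and tends to $7$ as $k$ grows. Treating odd and even $k$ separately, one checks that
\begin{equation}\label{eq:Psi}
\Psi_k+1=\min_{j\in\{1,\dots,k\}}\frac{2k(k+1)}{j(k+1-j)},
\end{equation}
and that the minimum is attained at $j=\lceil k/2\rceil$.

\begin{theorem}\label{thm:AoAlow}
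For the Average-of-Average cost with $k$ groups, every strategyproof distributed mechanism has distortion at least $\Psi_k$.
\end{theorem}

\begin{proof}
For any $n$, Theorem~\ref{thm:key} gives $j$, $y$ and $z$ with $(\gamma+1)y\ge 2k/j$ and $(\gamma+1)z\ge2k/(k+1-j)$. Adding these inequalities and using \eqref{eq:Psi}, we obtain
\[
(\gamma+1)\left(1+\frac1n\right)\ge\frac{2k(k+1)}{j(k+1-j)}\ge\Psi_k+1 .
\]
Let $n\to\infty$.
\end{proof}

\begin{theorem}\label{thm:AoAup}
Let $j=\lceil k/2\rceil$. For the Average-of-Average cost, the $\big(\frac{k+1-j}{k+1},j\big)$-Window Mechanism has distortion at most $\Psi_k$. The $(\frac12,j)$-Window Mechanism, whose first step does not depend on $k$, has distortion at most $7$.
\end{theorem}

\begin{proof}
Let $\sigma=\frac1k\sum_d\sigma_d$. By Lemma~\ref{lem:support},
\[
\sigma\ge\frac1k\min\{j\alpha,\ (k+1-j)(1-\alpha)\}.
\]
Averaging \eqref{eq:avg} over the groups gives $AoA(\mathbf w)\le AoA(\mathbf o)+(1-\sigma)\Delta$ and $AoA(\mathbf o)\ge\sigma\Delta/2$. Hence
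\[
AoA(\mathbf w)\le\left(\frac2\sigma-1\right)AoA(\mathbf o).
\]
For $\alpha=\frac{k+1-j}{k+1}$ we have $\sigma\ge\frac{j(k+1-j)}{k(k+1)}$, and \eqref{eq:Psi} gives the first claim. For $\alpha=\frac12$ we have $\sigma\ge\frac14$, which gives the second.
\end{proof}

\section{Max-of-Max cost}

The value $3$ is known for one facility~\cite{TWZZ,AFV} and for two~\cite{XLFV}. We include the short extension to all $q$ and $k$.

\begin{theorem}\label{thm:MoMlow}
For the Max-of-Max cost, every strategyproof distributed mechanism has distortion at least $3$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:key} with $n=2$. One of $y$ and $z$ equals $\frac12$, and the corresponding value of $\rho$ is $3$.
\end{proof}

\begin{theorem}\label{thm:MoMup}
For the Max-of-Max cost, every $(\alpha,j)$-Window Mechanism has distortion at most $3$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:support}, some agent supports $g$ against $h$. Lemma~\ref{lem:window} then gives $MoM(\mathbf o)\ge\Delta/2$ and $MoM(\mathbf w)\le MoM(\mathbf o)+\Delta\le3\,MoM(\mathbf o)$.
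\end{proof}

\section{Max-of-Average cost}

For this objective, two groups already force distortion $2+\sqrt5$. In this section and the next, let $\beta=\frac{3-\sqrt5}{2}$, the quantile used in~\cite{V,XLFV}. It satisfies
\begin{equation}\label{eq:beta}
\frac2\beta-1=1+\frac{2}{1-\beta}=2+\sqrt5 .
\end{equation}

\begin{theorem}\label{thm:MoAlow}
For the Max-of-Average cost with $k\ge2$ groups, every strategyproof distributed mechanism has distortion at least $2+\sqrt5$.
\end{theorem}

\begin{proof}
For any $n$, take $j$, $y$ and $z$ from Theorem~\ref{thm:key}. Since $k\ge2$, at least one of $j$ and $k+1-j$ is smaller than $k$. By symmetry, assume $j<k$. Then $\gamma\ge\rho(j,y)=2/y+1>1$ and $\gamma\ge\rho(k+1-j,z)\ge2/z-1$. Therefore
\[
\frac{2}{\gamma-1}+\frac{2}{\gamma+1}\le y+z=1+\frac1n .
\]
Letting $n\to\infty$ gives $\gamma^2-4\gamma-1\ge0$. As $\gamma>1$, this means $\gamma\ge2+\sqrt5$.
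\end{proof}

\begin{theorem}\label{thm:MoAup}
For the Max-of-Average cost, the $(\beta,k)$-Window Mechanism has distortion at most $2+\sqrt5$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:support} with $\alpha=\beta$ and $j=k$.

\medskip\noindent
\textbf{Case 1}: $g<h$. Every group has $\sigma_d\ge\beta$. By \eqref{eq:avg}, every group satisfies $\avg_d(\mathbf w)\le(2/\beta-1)\avg_d(\mathbf o)$. Thus $MoA(\mathbf w)\le(2/\beta-1)\,MoA(\mathbf o)$.

\medskip\noindent
\textbf{Case 2}: $h<g$. Some group has $\sigma_d>1-\beta$, so $MoA(\mathbf o)\ge(1-\beta)\Delta/2$ by \eqref{eq:avg}. Thus $MoA(\mathbf w)\le MoA(\mathbf o)+\Delta\le\big(1+\frac{2}{1-\beta}\big)MoA(\mathbf o)$.

\medskip\noindent
By \eqref{eq:beta}, both factors equal $2+\sqrt5$.
\end{proof}

\section{Average-of-Max cost}

We show that the optimal distortion for $k$ groups is $\Phi_k$. This quantity is not monotone in $k$: for example, $\Phi_2=3$, $\Phi_3=4$ and $\Phi_4=11/3$. The lower bound needs only two agents per group and $4q$ candidates.

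\begin{theorem}\label{thm:AoMlow}
For the Average-of-Max cost with $k$ groups, every strategyproof distributed mechanism has distortion at least $\Phi_k$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:key} with $n=2$, so that $\{y,z\}=\{\frac12,1\}$. Exchanging $(j,y)$ with $(k+1-j,z)$ if necessary, assume $y=1$. Then
\[
\gamma\ge\max\left\{\rho(j,1),\ \rho\big(k+1-j,\tfrac12\big)\right\}
=\max\left\{\frac{2k}{j}-1,\ 1+\frac{2k}{k+1-j}\right\}\ge\Phi_k .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:AoMup}
For the Average-of-Max cost, the $(1,j)$-Window Mechanism has distortion at most $\max\big\{\frac{2k}{j}-1,\ 1+\frac{2k}{k+1-j}\big\}$. For the best choice of $j$ this equals $\Phi_k$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:support} with $\alpha=1$. By Lemma~\ref{lem:window}, every group has $\mu_d(\mathbf w)\le\mu_d(\mathbf o)+\Delta$, and every group with $\sigma_d>0$ has $\mu_d(\mathbf o)\ge\Delta/2$.

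\medskip\noindent
\textbf{Case 1}: $g<h$. At least $j$ groups have $\sigma_d=1$, and these groups satisfy $\mu_d(\mathbf w)\le\mu_d(\mathbf o)$. Hence $AoM(\mathbf o)\ge\frac{j}{2k}\Delta$ and
\[
AoM(\mathbf w)\le AoM(\mathbf o)+\frac{k-j}{k}\Delta\le\left(\frac{2k}{j}-1\right)AoM(\mathbf o).
\]

\medskip\noindent
\textbf{Case 2}: $h<g$. At least $k+1-j$ groups have $\sigma_d>0$. Hence $AoM(\mathbf o)\ge\frac{k+1-j}{2k}\Delta$ and
\[
AoM(\mathbf w)\le AoM(\mathbf o)+\Delta\le\left(1+\frac{2k}{k+1-j}\right)AoM(\mathbf o).\qedhere
\]
\end{proof}

It remains to take the worst case over the number of groups.

\begin{lemma}\label{lem:Phi}
For every $k\ge1$,
\[
1+\frac{2k}{(1-\beta)k+1}\le\Phi_k\le2+\sqrt5 .
\]
Consequently $\sup_k\Phi_k=\lim_{k\to\infty}\Phi_k=2+\sqrt5$.
\end{lemma}

\begin{proof}
For $j=\lceil\beta k\rceil$ we have $j\ge\beta k$ and $k+1-j>(1-\beta)k$, so \eqref{eq:beta} gives the upper bound.

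For the lower bound, consider any $j$. If $j\le\beta k$, then $2k/j-1\ge2+\sqrt5$, which exceeds the left-hand side by \eqref{eq:beta}. If $j>\beta k$, then $k+1-j<(1-\beta)k+1$, so $1+\frac{2k}{k+1-j}$ exceeds the left-hand side. Finally, the left-hand side tends to $2+\sqrt5$ as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Theorem~\ref{thm:sp} and Theorems~\ref{thm:AoAlow}--\ref{thm:AoMup}. A mechanism defined for all $k$ obeys the lower bounds for each $k$. Since $\sup_k\Psi_k=7$ and $\sup_k\Phi_k=2+\sqrt5$, this gives the lower bounds in part (ii). They are attained by the Window Mechanisms with parameters $(\frac12,\lceil k/2\rceil)$, $(1,k)$, $(\beta,k)$ and $(1,\lceil\beta k\rceil)$, respectively, and none of these uses $k$ in Step 1. All the lower bounds come from Theorem~\ref{thm:key}, which does not assume (P2).
\end{proof}

\section{Conclusions and Future Work}

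We have determined the optimal distortion of deterministic strategyproof distributed mechanisms on the line with candidate locations and max-variant cost, under all four objectives and for any number of facilities. Quantile mechanisms are optimal in every case. Giving the second step more information does not help, as long as it must choose among the $q$ representatives of each group.

The proof suggests three relaxations that might lower the distortion. A group could be allowed more than $q$ representatives. Different groups could use different local rules, so that identical groups need not nominate the same candidates. Finally, either step could be randomized. Lemma~\ref{lem:transfer} does not cover any of these settings. The problem in general metric spaces, also raised in~\cite{XLFV}, is not addressed here.

\begin{thebibliography}{99}

\bibitem{AFV} E. Anshelevich, A. Filos-Ratsikas, A. A. Voudouris, The distortion of distributed metric social choice, Artificial Intelligence 308 (2022) 103713.

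\bibitem{survey} H. Chan, A. Filos-Ratsikas, B. Li, M. Li, C. Wang, Mechanism design for facility location problems: a survey, in: Proceedings of IJCAI, 2021.

\bibitem{DKV} A. Deligkas, P. Kanellopoulos, A. A. Voudouris, Distributed agent-constrained truthful facility location, arXiv:2601.15258, 2026.

\bibitem{FFG} M. Feldman, A. Fiat, I. Golomb, On voting and facility location, in: Proceedings of EC, 2016, pp. 269--286.

\bibitem{FKVZ} A. Filos-Ratsikas, P. Kanellopoulos, A. A. Voudouris, R. Zhang, The distortion of distributed facility location, Artificial Intelligence 328 (2024) 104066.

\bibitem{FMV} A. Filos-Ratsikas, E. Micha, A. A. Voudouris, The distortion of distributed voting, Artificial Intelligence 286 (2020) 103343.

\bibitem{FV} A. Filos-Ratsikas, A. A. Voudouris, Approximate mechanism design for distributed facility location, in: Proceedings of SAGT, 2021, pp. 49--63.

\bibitem{GA} Y. Gruszecki, E. Anshelevich, Strategyproof facility location and committee selection with mixed max and sum agent types, arXiv:2606.26074, 2026.

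\bibitem{KV} P. Kanellopoulos, A. A. Voudouris, Truthful two-facility location with candidate locations in metric spaces, arXiv:2610.18006, 2026.

\bibitem{KVZ} P. Kanellopoulos, A. A. Voudouris, R. Zhang, Truthful two-facility location with candidate locations, Theoretical Computer Science (2025); arXiv:2305.07525.

\bibitem{LV} M. Lotfi, A. A. Voudouris, On truthful constrained heterogeneous facility location with max-variant cost, Operations Research Letters 52 (2024) 107060.

\bibitem{LSWZ} P. Lu, X. Sun, Y. Wang, Z. A. Zhu, Asymptotically optimal strategy-proof mechanisms for two-facility games, in: Proceedings of EC, 2010, pp. 315--324.

\bibitem{PT} A. D. Procaccia, M. Tennenholtz, Approximate mechanism design without money, ACM Transactions on Economics and Computation 1 (4) (2013), Article 18.

\bibitem{Sun} F. Sun, Distributed facility location games with candidate locations, arXiv:2412.11049, 2024.

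\bibitem{TWZZ} Z. Tang, C. Wang, M. Zhang, Y. Zhao, Mechanism design for facility location games with candidate locations, in: Proceedings of COCOA, 2020, pp. 440--452.

\bibitem{V} A. A. Voudouris, Tight distortion bounds for distributed single-winner metric voting on a line, arXiv:2301.01742, 2023.

\bibitem{XLF} X. Xu, W. Liu, Q. Fang, Constrained distributed heterogeneous two-facility location problems with max-variant cost, arXiv:2508.08045, 2025.

\bibitem{XLFV} X. Xu, W. Liu, Q. Fang, A. A. Voudouris, Constrained distributed heterogeneous two-facility location problems with max-variant cost, arXiv:2607.02314, 2026.

\bibitem{ZLNF} Q. Zhao, W. Liu, Q. Nong, Q. Fang, Constrained heterogeneous facility location games with max-variant cost, Journal of Combinatorial Optimization 45 (2023).

\end{thebibliography}

\end{document}
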